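\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator*{\ave}{ave}

\title{The Power Envelope for Detecting Cointegration\\ in Large Non-Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

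\begin{document}
\maketitle

\begin{abstract}
This paper determines how much power non-Gaussian innovations give a cointegration test when the cointegrating vector is unknown and the number of series $p$ diverges. The model is a first-order vector autoregression of length $T$. Its innovations are i.i.d., with $m>4$ moments and a multivariate density that satisfies dimension-free smoothness bounds, and $p\le T^\gamma$ for some $\gamma<1-2/m$. The alternative has one stationary root, $1-cp/T$. After standardization, its cointegrating vector is uniformly distributed and adjustment is along that vector. Let $\theta=c\lim\tr[(\Sigma J_f)^2]/(4p)$, where $\Sigma$ is the covariance and $J_f$ the Fisher information of the innovations. The best asymptotic power at level $\alpha$ is $\Phi(\{-\frac12\log(1-\theta)\}^{1/2}-z_\alpha)$ if $\theta<1$, and one if $\theta\ge1$. The sample size needed for detection is thus divided by the \emph{square} of the information. When $\Sigma J_f$ is a multiple of the identity, $\theta=1$ is also the minimax threshold over all rank-one alternatives with bounded loadings. For Gaussian scale mixtures, including the multivariate $t$ with more than four degrees of freedom, an explicit test comes arbitrarily close to the envelope without knowing the mixing law, the covariance, the level or the trend.
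\end{abstract}

\section{Introduction}\label{sec:intro}

A cointegration analysis begins by asking whether any linear combination of the observed series is stationary \citep{EG87,Joh91}. The usual tests rest on least squares or the Gaussian likelihood. Building on the unit root theory of \citet{Jan08} and \citet{ZAW19}, \citet{Zhou23} asked how much more power is available when the innovations are not Gaussian. For a fixed number $p$ of series, he derived semiparametric power envelopes and kernel-based tests. \citet{HAW16} had earlier treated elliptical innovations in a model where the power comes from a trend.

Zhou's envelopes are pointwise in the alternative. The test that reaches such an envelope is given the cointegrating vector, so the cost of searching for that vector does not appear. This cost grows with $p$, and so does the difficulty of estimating a $p$-variate density. One might therefore expect the gain from non-Gaussianity to disappear in large systems.

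We show that it does not. Let the single stationary root be $1-\rho$, and let $\Sigma$ and $J_f$ be the covariance and the Fisher information of the innovations. In the setting described below, a cointegrating relation of unknown direction becomes detectable at the sample size
\begin{equation}\label{eq:headline}
T\sim\frac{4p}{\rho\,\iota},\qquad \iota=\lim\frac1p\tr\big[(\Sigma J_f)^2\big]\ \ge1 .
\end{equation}
The information in Zhou's likelihood expansion is linear in $J_f$, whereas $\iota$ is quadratic. The best test uses the score twice: once in place of the current increment, and once more to build a better regressor than the lagged level.

There are three contributions. The first is the exact envelope for power averaged over the cointegrating vector, with adjustment along that vector (Theorem~\ref{thm:env}). We assume a VAR(1) with i.i.d.\ innovations that have $m>4$ moments and a smooth density, and we let $p\to\infty$ with $p\le T^\gamma$, $\gamma<1-2/m$. The density need not be symmetric or elliptical, and it need not have independent components.

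The second is a minimax theorem. When $\Sigma J_f$ is a multiple of the identity, \eqref{eq:headline} is the exact detection boundary over all rank-one alternatives with bounded loadings (Theorem~\ref{thm:minimax}).

The third is a family of tests that approaches these bounds, together with its limit law under each such alternative (Theorem~\ref{thm:cycles}). For Gaussian scale mixtures the tests are feasible without any smoothing, and the unknown mixing law, covariance and trend cost no asymptotic power (Theorem~\ref{thm:feasible}). For other densities, a score estimator with bounded error covariance that is consistent on average over the coordinates suffices below the threshold (Proposition~\ref{prop:plugin}).

The theory of large cointegrated VARs was developed by \citet{OW18} and \citet{BG22a,BG22b} for $p$ proportional to $T$, a regime we do not cover. Those papers study sample canonical correlations, and \citet[Section 8.2]{BG22b} bound the power of their test from below. We know of no earlier result on how the best possible power in large systems depends on the innovation law.

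Our methods owe much to work on spiked random matrices. Envelopes of the same functional form appear in \citet{OMH13}. Conditioned second moments are used by \citet{BMVVX18} and \citet{PWBM18}, and the latter show that a score transformation lowers the threshold for Wigner matrices. Matching a second moment with cycle statistics is the method of \citet{Janson95}, which \citet{BM18} adapted to spiked models. The closest non-Gaussian results are those of \citet{JCL21} and \citet{CHL26}. In their additive rectangular model the required sample size also falls with the squared information. For principal components in a multiplicative model, \citet{JCL21} combine the score with the identity map, as we do. Those papers assume independent noise entries and have no dynamics. Here the coordinates of the noise may be dependent, and the signal is generated by past noise. We handle this feedback with an explicit supermartingale for the product of two likelihood ratios.

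Section~\ref{sec:model} gives the model and assumptions. Section~\ref{sec:env} states the power envelope and the minimax threshold. Section~\ref{sec:tests} constructs the tests, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Model}\label{sec:model}

We observe $y_0,\dots,y_T\in\R^p$, where
\begin{equation}\label{eq:model}
y_t=\mu+\tau t+x_t,\qquad \Delta x_t=\Pi x_{t-1}+\e_t,\qquad x_0=0 .
\end{equation}
The $\e_t$ are i.i.d.\ with mean zero, nonsingular covariance $\Sigma$ and Fisher information $J_f$ for location. The null hypothesis is $\Pi=0$. The dimension and all parameters may depend on $T$.

It is convenient to work with the standardized increments $X_t=\Sigma^{-1/2}(\Delta y_t-\tau)$. From now on $\e_t$ denotes the standardized innovation, $\e$ a generic copy, $f$ its density and $\ell=-\nabla f/f$ its score. The matrix $J=\E[\ell(\e)\ell(\e)']$ has the same eigenvalues as $\Sigma J_f$.

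We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and higher-order arrays, $\|\cdot\|_\op$ for the operator norm, and $\|Y\|_\nu=(\E|Y|^\nu)^{1/\nu}$. Also, $\sym A=(A+A')/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $k\ge0$, define the arrays
\[
H_{k,0}(x)=\frac{\nabla^kf(x)}{f(x)},\qquad H_{k,1}(x)=\frac{\nabla^k[xf(x)]}{f(x)},
\]
which have orders $k$ and $k+1$.

\begin{assumption}\label{as:f}
The density $f$ is positive and infinitely differentiable. For large $T$, the following bounds hold with constants $C$ that do not depend on $T$.
\begin{enumerate}
\item[(a)] For some $m>4$, $\|u'\e\|_m\le C$ whenever $|u|=1$.
\item[(b)] For each $k\ge0$ and $\nu\ge1$ there is a $C$ such that $\|\partial_u^kf(\e-v)/f(\e)\|_\nu\le C$ whenever $|u|=1$ and $|v|\le1/C$.
\item[(c)] For each $k\ge0$ there is a $C$ such that $\|\langle B,H_{k,i}(\e)\rangle\|_2\le C|B|$ for $i=0,1$ and all arrays $B$ of order $k+i$.
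\item[(d)] $\E\|\nabla\ell(\e)\|_\op^8\le C$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:p}
As $T\to\infty$, we have $p\to\infty$, $p\le T^\gamma$ for some $\gamma<1-2/m$, and $p^{-1}\tr J^2\to\iota$.
\end{assumption}

For $(k,i)=(1,0)$, condition (c) says that $\|J\|_\op$ is bounded. For $(k,i)=(1,1)$, it bounds the information about linear transformations of $\e$. The cases with larger $k$ are higher-order versions of these two. Integration by parts and $\E\e=0$ give $\E H_{k,i}(\e)=0$ for $k+i\ge1$. In particular $\E[\ell(\e)\e']=I$, so that $J\ge I$ and $\iota\ge1$. The dimension may grow arbitrarily slowly. If (a) holds for every $m$, then any $\gamma<1$ is allowed.

\begin{proposition}\label{prop:ex}
Assumption~\ref{as:f} holds in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{Independent components.} The innovation is a nonsingular linear transformation of a vector of independent variables with mean zero, variance one and positive smooth densities $f_i$. Their $m$th moments, for some $m>4$, and the derivatives of $\log f_i$ of each order $k\ge2$ are bounded uniformly in $i$ and $T$.
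\item[(ii)] \emph{Gaussian scale mixtures.} We have $\e=\xi\zeta$, where $\zeta\sim N(0,I)$ and $\xi>0$ is an independent scalar. The law of $\xi$ is fixed, with $\E\xi^2=1$, $\E\xi^m<\infty$ for some $m>4$, and $\E\exp(t_0/\xi^2)<\infty$ for some $t_0>0$.
\end{enumerate}
In case (ii), $J=j_TI$ with $j_T\to\E\xi^{-2}$.
\end{proposition}

Case (i) allows skewed and heterogeneous shocks. Case (ii) includes contaminated normal laws, and the multivariate $t_\nu$ with $\nu>4$, for which $\E\xi^{-2}=\nu/(\nu-2)$.

\section{Power Envelopes}\label{sec:env}

\subsection{Preliminaries}

Every rank-one matrix with nonzero eigenvalue $-\rho$ can be written as
\begin{equation}\label{eq:alt}
\Pi=-\rho\,\Sigma^{1/2}ab'\Sigma^{-1/2},\qquad |b|=1,\quad a'b=1 .
\end{equation}
Here $b$ is the standardized cointegrating vector and $a$ is the vector of loadings. We have $|a|\ge1$, with equality only for $a=b$. With $\phi=1-\rho$ and $z_t=b'\sum_{s\le t}X_s$, the model becomes
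\begin{equation}\label{eq:dyn}
X_t=\e_t-\rho z_{t-1}a,\qquad z_t=\phi z_{t-1}+b'\e_t .
\end{equation}
We localize $\rho$ so that
\begin{equation}\label{eq:local}
\rho T/p\to c\in(0,\infty),\qquad\text{and we put}\qquad\theta=c\,\iota/4 .
\end{equation}
These alternatives are $p$ times further from the null than the usual local-to-unity ones.

Let $\PP_0$ be the null law and $\PP_{a,b}$ the law under \eqref{eq:alt}. Let $\bar\PP=\int\PP_{b,b}\,db$, where $db$ is the uniform distribution on the unit sphere, and let $L=d\bar\PP/d\PP_0$. Power under $\bar\PP$ is the power averaged over the cointegrating vector.

\subsection{The limiting likelihood ratio}

The second moment of $L$ can be dominated by rare paths. Once those paths are removed, it stays bounded for every $\theta<1$.

\begin{proposition}\label{prop:second}
Let Assumptions~\ref{as:f}--\ref{as:p} and \eqref{eq:local} hold, with $\theta<1$. There are random variables $\tilde L$ such that $0\le\tilde L\le L$, $\E_0\tilde L\to1$ and $\limsup\E_0\tilde L^2\le(1-\theta)^{-1/2}$.
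\end{proposition}

The proof is in Appendix~\ref{app:second}. To state the main result, put
\[
\sigma_K^2(\theta)=\sum_{k=1}^K\frac{\theta^k}{2k},\qquad
\pi_\alpha(\theta)=\lim_{K\to\infty}\Phi\big(\sigma_K(\theta)-z_\alpha\big).
\]
For $\theta<1$, $\sigma_K^2(\theta)$ increases to $\sigma^2=-\frac12\log(1-\theta)$. For $\theta\ge1$, $\pi_\alpha(\theta)=1$.

\begin{theorem}\label{thm:env}
Let Assumptions~\ref{as:f}--\ref{as:p} and \eqref{eq:local} hold, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\theta<1$, then $\log L\Rightarrow N(-\sigma^2/2,\sigma^2)$ under $\PP_0$, and $\bar\PP$ and $\PP_0$ are mutually contiguous.
\item[(b)] If $\theta\ge1$, the total variation distance between $\bar\PP$ and $\PP_0$ tends to one.
\item[(c)] Consider tests $\varphi$ that may depend on $f$, $\Sigma$, $\mu$, $\tau$ and $\rho$. If $\limsup\E_0\varphi\le\alpha$, then $\limsup\bar\E\varphi\le\pi_\alpha(\theta)$. Some such sequence of tests has $\bar\E\varphi\to\pi_\alpha(\theta)$.
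\end{enumerate}
\end{theorem}

The proof shows that the statistics of Section~\ref{sec:tests} account for the whole of the second moment in Proposition~\ref{prop:second}.

As an example, take $c=1.44$ and $\alpha=0.05$. With Gaussian innovations $\theta=0.36$, and the best limiting power is about $12\%$. With multivariate $t_5$ innovations and the same $\Pi$ and $\Sigma$, we have $\iota=25/9$ and $\theta=1$, so the best limiting power is $100\%$. On the other hand, if only $o(p)$ independent components are non-Gaussian, then $\iota=1$ and average power does not improve.

\subsection{The threshold over all rank-one alternatives}

When $J$ is scalar, the threshold does not depend on the averaging or on the restriction $a=b$. This case covers elliptical laws, and also i.i.d.\ components with any mixing matrix.

\begin{theorem}\label{thm:minimax}
Let Assumptions~\ref{as:f}--\ref{as:p} and \eqref{eq:local} hold, with $J=j_TI$ and $j_T\to j$. Fix $D\ge1$, and let $\inf_D$ denote the infimum over all alternatives \eqref{eq:alt} with $|a|\le D$.
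\begin{enumerate}
\item[(a)] Tests with $\E_0\varphi\to0$ and $\inf_D\E_{a,b}\varphi\to1$ exist if and only if $cj^2\ge4$.
\item[(b)] If $D=1$ or $j\ge2$, then the largest value of $\liminf_T\inf_D\E_{a,b}\varphi$ among tests of asymptotic level $\alpha$ is $\pi_\alpha(cj^2/4)$.
\end{enumerate}
\end{theorem}

\section{Semiparametric Inference}\label{sec:tests}

\subsection{The statistics}

Let $g_0$ be either the true score $\ell$ or the Gaussian score $x\mapsto x$. Let $V=\var g_0(\e)$, which equals $J$ or $I$ respectively. Define
\[
h_0(x)=g_0(x)-2x .
\]
Then $\E[h_0(\e)\e']=-I$, and $\var h_0(\e)=V-4I+4I=V$. We allow approximate versions of $g_0$ and $h_0$.

\begin{assumption}\label{as:g}
The maps $g,h:\R^p\to\R^p$ are continuously differentiable. For $(\psi,\psi_0)=(g,g_0)$ and for $(\psi,\psi_0)=(h,h_0)$,
\[
\sup_{|u|=1}\|u'(\psi-\psi_0)(\e)\|_4\to0,\qquad \E\|\nabla\psi(\e)\|_\op^8\le C .
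\]
\end{assumption}

The pair $(g_0,h_0)$ itself qualifies. Put $\lambda=\log p$, and set aside the first $T_0=\lceil T/\lambda\rceil$ increments as a pilot sample. Divide the rest into as many stretches as possible, each made of a discarded gap of length $n_0=\lceil\lambda^2T/p\rceil$ followed by a block of length $n=\lceil\lambda^3T/p\rceil$. The number $N$ of blocks satisfies $N\sim p/\lambda^3$ and $Nn/T\to1$.

As in \citet{ERS96}, choose a reference value $\bar c>0$, and put $\bar\phi=1-\bar cp/T$. For block $j$, define
\begin{equation}\label{eq:M}
M_j=\frac{\bar c}{T}\,\sym\sum_{s<t}\bar\phi^{\,t-s}\ave_{t_1,s_1}\,\big(g(X_t)-g(X_{t_1})\big)\big(h(X_s)-h(X_{s_1})\big)' .
\end{equation}
All four times lie in block $j$, and the average is over the pairs $(t_1,s_1)$ for which the four times are distinct. The differences remove any additive bias in $g$ and $h$. They are a leave-out version of the bridge in \citet{Zhou23}, in the manner of the unbiased trace estimators of \citet{CZZ10}. Our statistics are
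\[
U_k=\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\tr(M_{j_1}\cdots M_{j_k}),\qquad
\hat\theta=\frac12\sum_{j=1}^N(\tr M_j)^2 .
\]

\begin{theorem}\label{thm:cycles}
Let Assumptions~\ref{as:f}--\ref{as:g} and \eqref{eq:local} hold. Fix $K$ and $D$, and put $\bar\theta=\bar c\lim\tr V^2/(4p)$.
\begin{enumerate}
\item[(a)] Under $\PP_0$, $\hat\theta\to\bar\theta$ in probability, and $U_1,\dots,U_K$ converge jointly to independent $N(0,2k\bar\theta^k)$ variables.
\item[(b)] Under any sequence $\PP_{a,b}$ with $|a|\le D$, the same conclusions hold for $\hat\theta$ and for $U_k-\tr\Theta^k$, $k\le K$, where
\[
\Theta=\frac{c\,\bar c}{2(c+\bar c)}\,\sym\Big[Va\,\big(Va-2(a-b)\big)'\Big].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cycles}. Under the null, it replaces the blocks one at a time by Gaussian matrices. Under the alternative, it shows that only the means of the blocks matter.

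\begin{remark}
The theorem shows where the square comes from. Let $J=jI$, $g_0=\ell$ and $a=b$. For $s<t$, the mean of $g(X_t)h(X_s)'$ is close to $\frac12\rho\phi^{t-s}j^2bb'$, while the standard deviation of its entries is proportional to $j$. The signal-to-noise ratio is therefore multiplied by $j$, which is worth a factor $j^2$ in sample size.
\end{remark}

\subsection{Optimal tests}

Define
\[
\varphi_K=\one\Big\{\sum_{k=1}^K\frac{U_k}{2k}>z_\alpha\Big(\sum_{k=1}^K\frac{\hat\theta^k}{2k}\Big)^{1/2}\Big\},
\]
and let $\varphi_K^{\rm ev}$, $K\ge2$, be the same test with both sums restricted to even $k$. For fixed $K$, both tests can be computed in polynomial time.

\begin{corollary}\label{cor:opt}
Under the conditions of Theorem~\ref{thm:cycles}, both tests have asymptotic size $\alpha$. Suppose also that $g_0=\ell$ and $\bar c=c$.
\begin{enumerate}
\item[(a)] We have $\bar\E\varphi_K\to\Phi(\sigma_K(\theta)-z_\alpha)$, which increases to $\pi_\alpha(\theta)$ as $K\to\infty$.
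\item[(b)] Let $J=j_TI$ with $j_T\to j$. If $D=1$ or $j\ge2$, then $\inf_D\E_{a,b}\varphi_K$ has the same limit. If $\theta\ge1$, then $\lim_K\liminf_T\inf_D\E_{a,b}\varphi_K^{\rm ev}=1$ for every $D$ and $j$.
\end{enumerate}
If instead $g_0(x)=x$ and $\bar c=c$, then $\bar\E\varphi_K\to\Phi(\sigma_K(c/4)-z_\alpha)$.
\end{corollary}

The version based on the Gaussian score thus approaches the Gaussian envelope under every density that satisfies our assumptions. Below the threshold, the loss from using a finite $K$ decreases geometrically in $K$.

\subsection{Feasible tests}

Let $\hat\tau$ and $\hat\Sigma$ be the sample mean and covariance of the pilot increments, and put $\hat e_t=\hat\Sigma^{-1/2}(\Delta y_t-\hat\tau)$. In \eqref{eq:M}, use
\begin{equation}\label{eq:feas}
g(X_t)=\frac{p\,\hat e_t}{1+|\hat e_t|^2},\qquad h(X_t)=g(X_t)-2\hat e_t .
\end{equation}
The weight is essentially that of \citet{Tyl87}. The resulting tests depend only on the data and on $(\bar c,K,\alpha)$. They are invariant to the level, the trend and nonsingular linear transformations of the series.

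\begin{theorem}\label{thm:feasible}
Let the innovations be a Gaussian scale mixture as in Proposition~\ref{prop:ex}(ii), and let Assumption~\ref{as:p} and \eqref{eq:local} hold. Then the conclusions of Theorem~\ref{thm:cycles} and Corollary~\ref{cor:opt} for $g_0=\ell$ hold for the statistics based on \eqref{eq:feas}, with $j=\E\xi^{-2}$.
\end{theorem}

No density estimate is needed, because a large cross-section reveals the scale of each innovation. The unknown trend is also free here, although for fixed $p$ it changes the envelope \citep{Zhou23}.

For other densities, it is enough below the threshold to estimate the score well on average. No rate of convergence is required.

\begin{proposition}\label{prop:plugin}
Let Assumptions~\ref{as:f}--\ref{as:p} and \eqref{eq:local} hold, with $\theta<1$ and $\bar c=c$. Let $\hat g$ and $\hat h$ be maps constructed from the pilot sample. Suppose that, under $\PP_0$ and conditionally on the pilot, the covariance matrices of $\hat g(\e)-\ell(\e)$ and of $\hat h(\e)-\ell(\e)+2\e$ have operator norm $O_P(1)$ and trace $o_P(p)$. Then the test $\varphi_K$ based on $(\hat g,\hat h)$ has asymptotic size $\alpha$, and $\bar\E\varphi_K\to\Phi(\sigma_K(\theta)-z_\alpha)$.
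\end{proposition}

\section{Discussions on extensions}\label{sec:disc}

Our results concern the null of no cointegration in a first-order model. We have not treated lagged differences or a positive rank under the null. The proofs use $\rho\to0$, so they do not extend as they stand to $p$ proportional to $T$. The results of \citet{CHL26} suggest that second-order scores would enter the envelope in that regime.

Two questions remain open within our setting. For a given $|a|>1$, Theorem~\ref{thm:cycles} gives the power of our tests but not the best possible power. For general $f$, with $p$ growing like a power of $T$, we do not know for which classes of densities the estimators required by Proposition~\ref{prop:plugin} exist. Finally, the logarithmic block lengths were chosen for the proofs, and we make no claim about performance in small samples.

\appendix

\section{Auxiliary results}\label{app:aux}

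Constants $C$ may change from line to line. All bounds are uniform in $b$ and in $|a|\le D$. Let $\F_t$ denote the history up to time $t$.

Put $B_T=T^{1/m}\log T$. Since $\rho\le CT^{\gamma-1}$, we can fix $\kappa>0$ and an integer $k_0$ such that, for large $T$,
\[
\sqrt\rho\,B_T\log T\le\eta:=T^{-\kappa},\qquad \eta^{k_0}\le T^{-3}.
\]
Taylor's theorem, H\"older's inequality and Assumption~\ref{as:f}(a)--(b) give, for $|b|=1$, $|\delta|\le D\eta$ and $i=0,1$,
\begin{equation}\label{eq:taylor}
\Big\|(b'\e-\delta)^i\,\frac{f(\e-\delta b)}{f(\e)}-\sum_{k=0}^{k_0}\frac{(-\delta)^k}{k!}\big\langle b^{\otimes(k+i)},H_{k,i}(\e)\big\rangle\Big\|_2\le CT^{-3}.
\end{equation}

\begin{lemma}\label{lem:path}
Let $e_t=z_t-\phi z_{t-1}$, and let $\mathcal A_b$ be the event that
\[
\max_t|e_t|\le B_T,\quad \max_t|z_t|\le\frac{\log T}{\sqrt\rho},\quad \rho z_T^2\le p^{1/4},\quad
\Big|\frac{1-\phi^2}{T}\sum_{t=1}^Tz_{t-1}^2-1\Big|\le p^{-1/4}.
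\]
Then $\PP_{a,b}(\mathcal A_b)\to1$ uniformly.
\end{lemma}

\begin{proof}
Under $\PP_{a,b}$ we have $e_t=b'\e_t$ and $\E z_t^2\le1/\rho$. Markov's inequality gives the first and third bounds.

For the second, truncate the $e_t$ at $B_T$. This moves the mean of $z_t$ by at most $C\rho^{-1}B_T^{1-m}\le CB_T\le C\rho^{-1/2}$. By Bernstein's inequality, a deviation of $\frac12\rho^{-1/2}\log T$ from the mean has probability at most $2\exp(-\log^2T/C)$. Now sum over $t$.

The last bound follows from
\[
(1-\phi^2)\sum z_{t-1}^2=\sum e_t^2+2\phi\sum z_{t-1}e_t-z_T^2=T\big(1+O_P(p^{-1/2})\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Fix $d,\tilde d\ge1$ with $d+\tilde d\ge3$. Let $b$ and $\tilde b$ be independent and uniform on the sphere, and let $P(b,\tilde b)=\langle b^{\otimes d},\mathcal T\,\tilde b^{\otimes\tilde d}\rangle$, where $\mathcal T$ is a linear map with $\|\mathcal T\|_\op\le1$. Then $\|P\|_\nu\le C\nu/p$ for all $\nu\ge2$.
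\end{lemma}

\begin{proof}
Since $|P|\le1$, we may assume $\nu\le p$. Let $\zeta$ and $\tilde\zeta$ be independent standard Gaussian vectors. Their lengths are independent of their directions, so
\[
\|P(b,\tilde b)\|_\nu\le p^{-(d+\tilde d)/2}\|P(\zeta,\tilde\zeta)\|_\nu .
\]
Let $\mathrm{He}_k(\zeta)$ be the Hermite array of order $k$. The array $\zeta^{\otimes d}$ is a sum of boundedly many index permutations of the arrays $I^{\otimes l}\otimes\mathrm{He}_k(\zeta)$ with $2l+k=d$. Hence $P(\zeta,\tilde\zeta)$ is a sum of boundedly many terms
\[
\langle\mathrm{He}_k(\zeta),\mathcal T_1\mathrm{He}_{\tilde k}(\tilde\zeta)\rangle,\qquad \|\mathcal T_1\|_\op\le p^{(l+\tilde l)/2}.
\]

By symmetry, suppose that $k\ge\tilde k$. Gaussian hypercontractivity gives $\|\langle\mathrm{He}_k(\zeta),B\rangle\|_\nu\le C\nu^{k/2}|B|$. Also $|\mathrm{He}_{\tilde k}(\tilde\zeta)|\le C(|\tilde\zeta|+\sqrt p)^{\tilde k}$, and this has $L^\nu$ norm at most $Cp^{\tilde k/2}$. The term therefore contributes at most $Cp^{-(l+\tilde l)/2}(\nu/p)^{k/2}$ to $\|P\|_\nu$.

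It remains to check that $l+\tilde l+k\ge2$. If $k=0$, then $\tilde k=0$ and $l,\tilde l\ge1$. If $k=1$, then $d+\tilde d\ge3$ forces $l+\tilde l\ge1$.
\end{proof}

\begin{lemma}\label{lem:four}
Let $Y_1,Y_2,\dots$ be independent centered vectors with $\|u'Y_j\|_4\le v|u|$ for all $u$. Let $Q=\sum_{j_1<\dots<j_k}B_{j_1\cdots j_k}(Y_{j_1},\dots,Y_{j_k})$ be a finite sum of multilinear maps with values in a Euclidean space. Then $\|Q\|_4\le(Cv)^k|B|$, where $|B|^2$ is the sum of all squared coefficients.
\end{lemma}

\begin{proof}
Minkowski's inequality gives $\|AY_j\|_4\le v|A|$ for every matrix $A$. Grouping the terms by their largest index writes $Q=\sum_jA_jY_j$ as a martingale, where $A_j$ is a form of degree $k-1$ in the earlier vectors. Burkholder's inequality gives $\|Q\|_4^2\le Cv^2\sum_j\|A_j\|_4^2$. The claim follows by induction on $k$.
\end{proof}

\begin{lemma}\label{lem:trace}
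Consider $Z=\sum\tr(Y_1\cdots Y_k)$, where each factor is either a fixed symmetric matrix or a centered symmetric matrix computed from one of $N$ i.i.d.\ blocks. The sum runs over all assignments of distinct blocks to the random factors. Suppose that $\|Y_i\|_\op^2\le v$ for the fixed factors, and that $N\E\langle A,Y_i\rangle^2\le v|A|^2/p$ for the random factors and all $A$. If some factor other than the $i$th is random, then
\[
\E Z^2\le k!\,v^{k-1}u_i,
\]
where $u_i=|Y_i|^2/p$ if $Y_i$ is fixed, and $u_i=N\E|Y_i|^2/p$ if it is random.
\end{lemma}

\begin{proof}
Summands that use different sets of blocks are orthogonal. With $r$ random factors, it follows that $\E Z^2\le k!\,N^r\,\E[\tr(Y_1\cdots Y_k)]^2$.

Rotate the trace so that a random factor other than the $i$th comes first, and integrate that factor out. This leaves $v/(pN)$ times the expected squared norm of the product of the other factors. For a random factor $Y$, summing the hypothesis over the entries of $YA$ gives $\E|YA|^2\le(v/N)|A|^2$, and likewise for $AY$. For a fixed factor the constant is $v$. Remove factors from the two ends until only the $i$th remains.
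\end{proof}

\section{Proof of Proposition~\ref{prop:second}}\label{app:second}

Since $\var(b'J^2b)=O(1/p)$, there are sets $\mathcal G$ of measure tending to one on which $|Jb|^2\to\iota$ uniformly. Let $L_b=d\PP_{b,b}/d\PP_0$, and put
\[
\tilde L=\int_{\mathcal G}L_b\one_{\mathcal A_b}\,db .
\]
Lemma~\ref{lem:path} gives $\E_0\tilde L\to1$. The second moment of $\tilde L$ is the integral over $\mathcal G^2$ of
\[
\Psi(b,\tilde b)=\E_0\big[L_bL_{\tilde b}\one_{\mathcal A_b\cap\mathcal A_{\tilde b}}\big].
\]
A tilde marks quantities defined from $\tilde b$. Put $q=b'\tilde b$, $r=b'J\tilde b$ and $\bar q=\sqrt{1-q^2}$. Put also
\[
\chi=q^2+r^2+\sum\Big|\E\big[\langle b^{\otimes(k+i)},H_{k,i}(\e)\rangle\langle\tilde b^{\otimes(l+i_1)},H_{l,i_1}(\e)\rangle\big]\Big|,
\]
where the sum is over $k,l\le k_0$ and $i,i_1\in\{0,1\}$ such that the two orders are positive and add up to at least three. By Assumption~\ref{as:f}(c), each term of $\chi$ is a bounded multiple of some $|P|$ from Lemma~\ref{lem:poly}. This includes $q^2$ and $r^2$. Hence, for some $t_1>0$,
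\begin{equation}\label{eq:chi}
\chi\le C,\qquad \iint\exp(t_1p\chi)\,db\,d\tilde b\le C .
\end{equation}

\medskip\noindent\emph{Step 1: moments over one period.}
Condition on $\F_{t-1}$, and suppose that $|z_{t-1}|$ and $|\tilde z_{t-1}|$ are at most $\rho^{-1/2}\log T$. Write
\[
\delta=-\rho z_{t-1},\qquad \tilde\delta=-\rho\tilde z_{t-1},\qquad s=s_t=\delta^2+\tilde\delta^2 .
\]
Under $\PP_0$, $X_t$ is distributed as $\e$. The period-$t$ factor of $L_b$ is $R=f(\e-\delta b)/f(\e)$, and $e_t$ equals $e=b'\e-\delta$. Define $\MM[Y]=\E[R\tilde RY]$.

Multiply the expansions \eqref{eq:taylor} for $b$ and $\tilde b$. Using $\E H_{k,i}(\e)=0$ for $k+i\ge1$ and $\E[\ell(\e)\e']=I$, we obtain, up to errors $O(T^{-3})$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\MM[1]&=1+r\delta\tilde\delta+O(\eta\chi s),&\qquad \MM[e\tilde e]&=q+O(\eta\chi),\\
\MM[e]&=q\tilde\delta+O(\chi s),& \MM[\tilde e]&=q\delta+O(\chi s).
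\end{aligned}
\end{equation}
Moreover $\E[Re^2]=1$ and $\|\tilde R-1\|_4\le C\eta$. H\"older's inequality and $m>4$ then give
\begin{equation}\label{eq:mom2}
\MM[e^2]=1+O(\eta),\qquad \MM[e^4]\le C,
\end{equation}
and the same holds for $\tilde e$.

On $\mathcal A_b\cap\mathcal A_{\tilde b}$ we have
\begin{equation}\label{eq:sums}
\sum_ts_t=\rho T(1+o(1))=cp(1+o(1)).
\end{equation}
Since $\MM[1]\le\exp(Cs+CT^{-3})$, iterated conditioning gives $\Psi\le\exp(Cp)$ for all pairs.

Let $\varrho$ be the length of the projection of $\tilde b$ on a plane that contains $b$ and $Jb$. Given $b$, the variable $\varrho^2$ has the Beta$(1,(p-2)/2)$ law. Therefore
\[
\mathcal E=-\tfrac12(p-2)\log(1-\varrho^2)
\]
is standard exponential. As $|q|\le\varrho$, we can fix $q_1<1$ so close to one that the pairs with $|q|>q_1$ contribute $o(1)$ to $\E_0\tilde L^2$. From now on, $|q|\le q_1$.

\medskip\noindent\emph{Step 2: a supermartingale.}
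Define
\[
W(z,\tilde z)=\rho\big[2\beta_1z\tilde z+\beta_2(z^2+\tilde z^2)\big],\qquad
\beta_1=\frac{r}{2(2-\rho)\bar q},\qquad \beta_2=-\frac{q\beta_1}{1+\bar q}.
\]
Then $|\beta_1|\le C\sqrt\chi$ and $|\beta_2|\le C\chi$. Direct substitution gives
\begin{equation}\label{eq:ids}
\begin{gathered}
2(2-\rho)(\beta_1+q\beta_2)=r,\qquad 2\beta_1\beta_2+q(\beta_1^2+\beta_2^2)=0,\\
Q:=2(\beta_1^2+\beta_2^2+2q\beta_1\beta_2)=\frac{r^2}{(2-\rho)^2(1+\bar q)} .
\end{gathered}
\end{equation}
The increment of $W(z_t,\tilde z_t)$ in period $t$ is
\[
\Delta W=-(2-\rho)(2\beta_1\delta\tilde\delta+\beta_2s)
-2\phi\big[(\beta_1\tilde\delta+\beta_2\delta)e+(\beta_1\delta+\beta_2\tilde\delta)\tilde e\big]+W(e,\tilde e).
\]
In $L^2(\MM)$, the middle term is $O(\sqrt{\chi s})$ and the other two are $O(\sqrt\chi\,(s+\rho))$. Put $\omega_t=\eta\chi(s_t+\rho)+T^{-3}$. By \eqref{eq:mom} and \eqref{eq:mom2},
\begin{align*}
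\MM[\Delta W]&=-2(2-\rho)(\beta_1+q\beta_2)\delta\tilde\delta+2(q\beta_1+\beta_2)(\rho-s)+O(\omega_t),\\
\tfrac12\MM[(\Delta W)^2]&=Qs+4\big[2\beta_1\beta_2+q(\beta_1^2+\beta_2^2)\big]\delta\tilde\delta+O(\omega_t).
\end{align*}

If $|e|$ and $|\tilde e|$ are at most $B_T$, then $|\Delta W|\le C\eta$. Since $1+x+x^2/2\ge0$ for all $x$, we always have
\[
\exp(\Delta W)\,\one\{|e|,|\tilde e|\le B_T\}\le1+\Delta W+\tfrac12(1+C\eta)(\Delta W)^2 .
\]
Apply $\MM$ to both sides. By \eqref{eq:ids}, the terms in $\delta\tilde\delta$ cancel. The result is at most $\exp(u_t)$, where
\[
u_t=Qs_t+2(q\beta_1+\beta_2)(\rho-s_t)+C\omega_t
\]
is $\F_{t-1}$-measurable. Hence the product over $t$ of the factors $R\tilde R\exp(\Delta W-u_t)$, set to zero once a bound on $e_t$, $\tilde e_t$, $z_{t-1}$ or $\tilde z_{t-1}$ fails, is a supermartingale. It follows that
\[
\E_0\Big[L_bL_{\tilde b}\one_{\mathcal A_b\cap\mathcal A_{\tilde b}}\exp\Big(W(z_T,\tilde z_T)-\sum_tu_t\Big)\Big]\le1 .
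\]
On $\mathcal A_b\cap\mathcal A_{\tilde b}$, we have $|W(z_T,\tilde z_T)|\le C\sqrt\chi\,p^{1/4}\le Cp^{-1/4}(1+p\chi)$. Together with \eqref{eq:sums}, this gives the uniform bound
\begin{equation}\label{eq:Psi}
\Psi(b,\tilde b)\le\exp\Big\{\frac{c\,p\,r^2}{4(1+\bar q)}+o(1)(1+p\chi)\Big\}.
\end{equation}

\medskip\noindent\emph{Step 3: integration.}
We have $|r|\le|Jb|\varrho$ and $\bar q\ge\sqrt{1-\varrho^2}$. For $b\in\mathcal G$, the inequality $1-x\le-\log x$ therefore gives
\[
\frac{c\,p\,r^2}{4(1+\bar q)}\le(\theta+o(1))\,p\,\big(1-\sqrt{1-\varrho^2}\big)\le(\theta+o(1))\,\mathcal E .
\]
Since $\theta<1$, H\"older's inequality and \eqref{eq:chi} show that the right side of \eqref{eq:Psi} is bounded in $L^{\nu}(\mathcal G^2)$ for some $\nu>1$. It is thus uniformly integrable.

Finally, $q\to0$ in probability and $\sqrt p\,r\Rightarrow\sqrt\iota\,Z$, where $Z$ is standard normal. So the right side of \eqref{eq:Psi} converges in law to $\exp(\theta Z^2/2)$, whose mean is $(1-\theta)^{-1/2}$.\qed

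\section{Proof of Theorem~\ref{thm:cycles}}\label{app:cycles}

Additive constants cancel in \eqref{eq:M}, so we may assume that $g(\e)$ and $h(\e)$ are centered. Expanding \eqref{eq:M} gives
\[
M_j=\frac{\bar c}T\sym\sum_{t\ne s}w_{ts}\,g(X_t)h(X_s)',\qquad
w_{ts}=\bar\phi^{\,t-s}\one\{s<t\}+O\big((\rho n)^{-1}\big).
\]
Since $\rho n\to\infty$, we have
\begin{equation}\label{eq:w}
\sum_{t\ne s}w_{ts}^2\sim\frac{nT}{2\bar cp},\qquad \sum_{t\ne s}|w_{ts}w_{st}|=o(n/\rho).
\end{equation}
Every row sum and column sum of $|w_{ts}|$ or of $w_{ts}^2$ is $O(1/\rho)$. Let $M_j^0$ denote $M_j$ computed from the innovations $\e_t$ instead of the $X_t$.

\subsection*{Part (a)}

The $M_j^0$ are i.i.d.\ and centered. The covariance matrices of $g(\e)$ and $h(\e)$ both equal $V+o(1)$ in operator norm. By \eqref{eq:w} and Lemma~\ref{lem:four}, uniformly over symmetric $A$,
\begin{equation}\label{eq:cov}
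\E\langle A,M_j^0\rangle^2=\frac{\bar c}{2pN}\big[\tr(AVAV)+o(|A|^2)\big],\qquad
\|\langle A,M_j^0\rangle\|_4\le\frac{C|A|}{\sqrt{pN}} .
\end{equation}
Taking $A=I$ and using Chebyshev's inequality gives $\hat\theta\to\bar\theta$.

Let the $Z_j$ be independent symmetric matrices with independent centered Gaussian entries, of variance one above the diagonal and two on it. The matrices
\[
G_j=\Big(\frac{\bar c}{4pN}\Big)^{1/2}V^{1/2}Z_jV^{1/2}
\]
also satisfy \eqref{eq:cov}. We replace $M_j^0$ by $G_j$ one block at a time, as in \citet{MOO10}.

Let $S$ be a fixed linear combination of $U_1,\dots,U_K$. At step $j$ it has the form $S_j+\langle A_j,Y\rangle$, where $Y$ is $M_j^0$ or $G_j$ and is independent of $(S_j,A_j)$. The part of $A_j$ that comes from $U_k$ is a form of degree $k-1$ in the other blocks. Its squared coefficients sum to $O(N^{k-1}p^k)$, so Lemma~\ref{lem:four} gives $\|A_j\|_4^2\le Cp$. Now expand $\E\exp(iS)$ in $\langle A_j,Y\rangle$. The first-order terms vanish, the second-order terms differ by $o(1/N)$, and the remainders are $O(N^{-3/2})$. Summing over $j$, we see that it suffices to treat the $G_j$.

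The law of $Z_j$ is invariant under rotations, so we may take $V$ diagonal. Then $U_k$ is a sum of products of $k$ independent Gaussian entries. The products are indexed by closed walks on $\{1,\dots,p\}$ whose edges carry distinct block labels. In particular, $U_k$ lies in the $k$th Wiener chaos. The statistic $U_1$ is Gaussian, with variance tending to $2\bar\theta$.

Let $k\ge2$. Distinct monomials are orthogonal, and each occurs a bounded number of times. Hence the walks with a repeated vertex contribute variance $O(1/p)$ and can be dropped. Each remaining monomial occurs exactly $2k$ times, so the variance is
\[
2k\Big(\frac{\bar c}{4pN}\Big)^kN^k(\tr V^2)^k(1+o(1))\to2k\bar\theta^k .
\]

We use the following theorem of \citet{NP05} and \citet{PT05}. If multiple Wiener integrals of distinct fixed orders have convergent variances, and all nontrivial self-contractions of their kernels tend to zero in norm, then they converge jointly to independent normal variables.

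For $1\le r<k$, view the kernel of $U_k$ as a matrix whose rows are indexed by $r$ labelled edges and whose columns are indexed by $k-r$ labelled edges. Its entries are $O((pN)^{-k/2})$. Any $r$ edges of a $k$-cycle cover at least $r+1$ vertices. Each row therefore has $O(p^{k-r-1}N^{k-r})$ nonzero entries, and each column has $O(p^{r-1}N^r)$. By Schur's test the operator norm is $O(1/p)$. The Euclidean norm is bounded, so the contraction has norm $O(1/p)$. This proves (a).

\subsection*{Part (b)}

\noindent\emph{Step 1: independent blocks.}
Compare \eqref{eq:dyn} with the process in which $z$ is reset to zero at the start of each gap. Condition on the past and on the innovations in a gap. The reset changes $z$ at the start of the next block by $\phi^{n_0}z^\circ$, where $z^\circ$ is the value at the start of the gap. By \eqref{eq:dyn}, this has the same effect on the increments in the block as shifting each of its $n$ innovations by one vector of length $\rho|a|\phi^{n_0}|z^\circ|$.

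The squared Hellinger distance between $f$ and $f(\cdot-v)$ is at most $C|v|^2$, and $\E|z^\circ|\le\rho^{-1/2}$. Summing over the blocks, the joint law of the pilot and the blocks changes in total variation by at most $CN\sqrt{n\rho}\,\exp(-\rho n_0)$. This tends to zero because $\rho n_0\sim c\log^2p$. So we may use the reset process, in which the blocks are i.i.d.\ and independent of the pilot.

Put $\delta_t=-\rho z_{t-1}$, and let $\bar\delta_t$ be $\delta_t$ clipped to $[-\eta,\eta]$. The bound on $\max_t|z_t|$ in Lemma~\ref{lem:path} holds for the reset process by the same proof. We may therefore also take $X_t=\e_t+\bar\delta_ta$, with $z_t$ still given by the linear recursion. Within a block,
\[
\E\delta_t^2\sim\rho/2,\qquad \|\delta_t\|_4\le C\sqrt\rho,\qquad
\|\delta_t-\bar\delta_t\|_2\le\|\delta_t\|_4^2/\eta=o(\sqrt\rho).
\]

\medskip\noindent\emph{Step 2: the perturbation of a block.}
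For $\psi\in\{g,h\}$, put $d_t^\psi=\psi(X_t)-\psi(\e_t)$. By Assumptions~\ref{as:f}(b) and~\ref{as:g}, $\E\|\nabla\psi(\e+v)\|_\op^4\le C$ for small $v$. Hence $\|d_t^\psi\|_4\le C\sqrt\rho$. For every scalar $Y$ we have $|\E[\psi(\e)Y]|\le C\|Y\|_2$. So \eqref{eq:taylor}, applied in the direction $a/|a|$, gives
\begin{equation}\label{eq:cond}
\E[d_t^\psi\mid\F_{t-1}]=\sum_{k=1}^{k_0}\bar\delta_t^{\,k}\,v_k^\psi+O(T^{-3}).
\end{equation}
Here the $v_k^\psi$ are bounded nonrandom vectors, with $v_1^g=Va+o(1)$ and $v_1^h=(V-2I)a+o(1)$.

The perturbation is
\[
D_j=M_j-M_j^0=\frac{\bar c}T\sym\sum_{t\ne s}w_{ts}\big[d_t^g\,h(\e_s)'+g(\e_t)(d_s^h)'+d_t^g(d_s^h)'\big].
\]
We claim that
\begin{equation}\label{eq:D}
\|\langle A,D_j\rangle\|_2\le\frac{C|A|}N,\qquad \|D_j\|_2\le\frac{C\sqrt p}N,\qquad N\|\tr D_j\|_2^2\to0 .
\end{equation}
The nuclear norm of the third part of $D_j$ is $O(1/N)$ in $L^2$, which suffices for all three claims. The first two parts have the same structure, so we treat the first. Put $\bar h_t=\sum_sw_{ts}h(\e_s)$. Lemma~\ref{lem:four} gives $\|A\bar h_t\|_4\le C|A|\rho^{-1/2}$. The first two claims now follow from the triangle and H\"older inequalities.

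For the trace, split $d_t^g$ into the conditional mean \eqref{eq:cond} and a martingale difference $m_t$. The conditional mean contributes $O(1/N)$ in $L^2$, because $\|\bar\delta_t^{\,k}(v_k^g)'\bar h_t\|_2\le C$. The sum $\sum_{s<t}w_{ts}m_t'h(\e_s)$ is a martingale in $t$, with variance $O(np)$. The sum over $s>t$ is a martingale in $s$, with variance $O(n)$. Hence $N\|\tr D_j\|_2^2\le C/N+Cp/T$, and \eqref{eq:D} is proved. Its last claim, with part (a), gives $\hat\theta\to\bar\theta$.

\medskip\noindent\emph{Step 3: the mean of a block.}
In this step, errors in matrices are measured in nuclear norm and are uniform in $s$ and $t$. Let $s<t$. Then $\E[g(\e_t)h(X_s)']=0$, and it remains to find $\E[d_t^gh(\e_s)']$ and $\E[d_t^g(d_s^h)']$.

Write $\delta_t=\delta_t^\circ-\rho\phi^{t-1-s}b'\e_s$, where $\delta_t^\circ$ is independent of $\e_s$. Since $\E[h_0(\e)\e']=-I$,
\[
\E[\delta_th(\e_s)]=\rho\phi^{t-s}b+o(\rho).
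\]
For a function $F$ with Lipschitz constant $l$, comparison with $F(\delta_t^\circ)$ gives
\[
|\E[F(\delta_t)h(\e_s)]|\le C\|F(\delta_t)-F(\delta_t^\circ)\|_2\le Cl\rho .
\]
For $F(\delta)=\bar\delta^{\,k}$ with $k\ge2$, we have $l\le C\eta$, so the bound is $o(\rho)$. For $F(\delta)=\delta-\bar\delta$, the difference vanishes unless $|\delta_t|$ or $|\delta_t^\circ|$ exceeds $\eta$. That event has probability $o(1)$, so H\"older's inequality again gives $o(\rho)$. By \eqref{eq:cond},
\[
\E[d_t^gh(\e_s)']=\rho\phi^{t-s}Vab'+o(\rho).
\]

Next, \eqref{eq:cond} shows that $\E[d_t^\psi\mid\F_{t-1}]=\delta_tv_1^\psi+o(\sqrt\rho)$ in $L^2$. Also $\E[\delta_t\mid\F_s]=\phi^{t-s}\delta_s+O(\rho)$ in $L^2$. Conditioning in turn on $\F_{t-1}$, $\F_s$ and $\F_{s-1}$ gives
\[
\E[d_t^g(d_s^h)']=\tfrac12\rho\phi^{t-s}Vaa'(V-2I)+o(\rho).
\]
Adding the two terms,
\[
\E[g(X_t)h(X_s)']=\tfrac12\rho\phi^{t-s}Va\big(Va-2(a-b)\big)'+o(\rho),\qquad s<t .
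\]

For $t<s$, the same argument with $g$ and $h$ exchanged gives $O(\rho\phi^{s-t})+o(\rho)$. Now sum against $w_{ts}$. The $o(\rho)$ errors and the $O((\rho n)^{-1})$ part of $w_{ts}$ each contribute $o(1)$ to $N\E M_j$. Also $n^{-1}\rho\sum_{s<t}(\bar\phi\phi)^{t-s}\to c/(c+\bar c)$. Therefore $N\E M_j-\Theta\to0$ in nuclear norm.

\medskip\noindent\emph{Step 4: conclusion.}
Substitute $M_j=M_j^0+(D_j-\E D_j)+\E M_j$ into $U_k$ and expand. The term made only of factors $M_j^0$ has the limit found in part (a). The term made only of means equals $\tr\Theta^k+o(1)$. For $k=1$, the remaining term tends to zero by \eqref{eq:D}.

For $k\ge2$, sum out the indices of the mean factors. Each remaining term is then a bounded multiple of a sum of the type in Lemma~\ref{lem:trace}, with fixed factors $N\E M_j$. By \eqref{eq:cov} and \eqref{eq:D}, we may take $v=C\lambda^3$. Either the term has a fixed factor, for which $u_i\le C/p$, or all its factors are random and one is $D_j-\E D_j$, for which $u_i\le C/N$. In both cases the second moment is $O(\lambda^{3k}/p)$, which tends to zero.\qed

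\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The size follows from Theorem~\ref{thm:cycles}(a). Part (b) of that theorem holds along every sequence of alternatives, and hence uniformly. For $a=b$ and $\bar c=c$, we have $\tr\Theta^k=(c|Vb|^2/4)^k$. This tends to $\theta^k$ on $\mathcal G$ if $V=J$, and it equals $(c/4)^k$ if $V=I$. This proves (a) and the final statement.

Now let $V=j_TI$. Since $a'b=1$,
\[
b'\Theta b=\theta+o(1),\qquad \tr\Theta=\theta+\tfrac c4\,j(j-2)(|a|^2-1)+o(1).
\]
The first relation gives $\tr\Theta^k\ge\theta^k-o(1)$ for even $k$. The sum of $\theta^k/(2k)$ over even $k$ diverges when $\theta\ge1$, which proves the claim for $\varphi_K^{\rm ev}$.

The matrix $\Theta$ is the symmetric part of a rank-one matrix, so it has at most one positive and at most one negative eigenvalue. If $D=1$ or $j\ge2$, the second relation shows that their sum is at least $\theta-o(1)$. Then $\tr\Theta^k\ge\theta^k-o(1)$ for every $k$, with equality in the limit at $a=b$.
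\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Take $g=g_0=\ell$, $h=h_0$ and $\bar c=c$. Write $\sigma_K=\sigma_K(\theta)$ and $S_K=\sum_{k\le K}U_k/(2k)$. By Theorem~\ref{thm:cycles}, $S_K$ converges to $N(0,\sigma_K^2)$ under $\PP_0$ and to $N(\sigma_K^2,\sigma_K^2)$ under $\bar\PP$. If $\theta\ge1$, then $\sigma_K\to\infty$, which proves (b).

Let $\theta<1$, and put $Y=\min\{\exp(S_K-\sigma_K^2/2),A\}$ for a constant $A$. Since $\E_0|L-\tilde L|\to0$,
\[
\E_0(\tilde L-Y)^2=\E_0\tilde L^2-2\bar\E Y+\E_0Y^2+o(1).
\]
Let $T\to\infty$ and then $A\to\infty$. Both $\bar\E Y$ and $\E_0Y^2$ tend to $\exp(\sigma_K^2)$. By Proposition~\ref{prop:second}, the upper limit of the right side is at most $\exp(\sigma^2)-\exp(\sigma_K^2)$, and this tends to zero as $K\to\infty$. Hence $L\Rightarrow\exp(\sigma Z-\sigma^2/2)$, with $Z$ standard normal. The limit is positive and has mean one, so Le Cam's first lemma completes (a).

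The bound in (c) is trivial for $\theta\ge1$. For $\theta<1$ it follows from (a), the Neyman--Pearson lemma and Le Cam's third lemma. By Corollary~\ref{cor:opt}, $\varphi_K$ attains the bound when $K\to\infty$ slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Since $\inf_D\E_{a,b}\varphi\le\bar\E\varphi$, Theorem~\ref{thm:env} gives necessity in (a) and the upper bound in (b). Corollary~\ref{cor:opt}(b) gives the converse statements, on letting $K\to\infty$ slowly and, for (a), also $\alpha\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) Assumption~\ref{as:f} is invariant under rotations, so we may assume that $\e$ has independent coordinates. Condition (a) follows from Rosenthal's inequality. Condition (d) holds because $\nabla\ell$ is diagonal and bounded.

For (b), note that $\log[f(x-v)/f(x)]=v'\ell(x)+O(|v|^2)$, uniformly in $x$ and $v$. The ratio has mean one, so $\E\exp(v'\ell(\e))\le\exp(C|v|^2)$ for all $v$. The function $\partial_u^kf/f$ is a polynomial in $u'\ell$ and in the bounded functions $\partial_u^l\log f$, $2\le l\le k$. Since $\ell$ is Lipschitz, (b) follows from H\"older's inequality.

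For (c), each entry of $H_{k,i}(\e)$ is a product of independent centered factors with bounded variances, one for each coordinate that occurs in its index. Entries that involve different sets of coordinates are orthogonal, and each set occurs a bounded number of times.

(ii) Condition (a) is immediate. The ratios in (b) and (c) are the conditional expectations, given $\e$, of the same ratios for the $N(0,\xi^2I)$ density. Given $\xi$, the norms of the latter are at most $C\xi^{-k}\exp(C|v|^2/\xi^2)$ and $C\xi^{i-k}|B|$ respectively. Jensen's inequality gives (b) and (c).

Next, $\ell(\e)=\E[\xi^{-2}\mid\e]\,\e$ and $\nabla\ell(\e)=\E[\xi^{-2}\mid\e]\,I-\var(\xi^{-2}\mid\e)\,\e\e'$. Moreover,
\[
\var(\xi^{-2}\mid\e)\,|\e|^2\le\E\Big[\Big(\xi^{-2}-\frac p{|\e|^2}\Big)^2|\e|^2\,\Big|\,\e\Big]
=\E\Big[\frac{(|\zeta|^2-p)^2}{\xi^2|\zeta|^2}\,\Big|\,\e\Big].
\]
The right side is bounded in $L^8$ for large $p$, which proves (d). The same bound gives $\E|\ell(\e)-\xi^{-2}\e|^2\le C$. By symmetry $J$ is scalar, and so $j_T=p^{-1}\E|\ell(\e)|^2\to\E\xi^{-2}$.
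\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
A nonsingular linear transformation of the data conjugates all the $M_j$ by one orthogonal matrix, and the trend cancels in $\hat e_t$. We may therefore take $\Sigma=I$ and $\tau=0$.

We first show that $|\hat\tau|+\|\hat\Sigma-I\|_\op\to0$ in probability. Under the null, $\E|\hat\tau|^2=p/T_0\to0$. With probability tending to one, $\max_t|\e_t|^2\le pB_T^2$. Truncation at this level changes $\E[\e\e']$ by $o(1)$ in operator norm.

The matrix Bernstein inequality \citep{Tro12} states that
\[
\PP\Big(\Big\|\sum Y_t\Big\|_\op\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big)
\]
for independent centered symmetric $p\times p$ matrices with $\|Y_t\|_\op\le R$ and $\|\sum\E Y_t^2\|_\op\le v$. Apply it to the truncated and centered $\e_t\e_t'$, with $R=2pB_T^2\le C\eta^2T$, $v=CpT_0$, and $x$ a small multiple of $T_0$. This proves the claim under the null. Under an alternative, Lemma~\ref{lem:path} gives $\max_t|X_t-\e_t|\le D\eta$ with probability tending to one, so both estimates change by $O_P(\eta)$.

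The blocks are independent of the pilot under the null. Under an alternative, we may treat them as independent of it by Step 1 in the proof of Theorem~\ref{thm:cycles}(b). It is therefore enough to verify Assumption~\ref{as:g} along every nonrandom sequence with $|\hat\tau|+\|\hat\Sigma-I\|_\op\to0$.

Put $\hat e=\hat\Sigma^{-1/2}(\e-\hat\tau)$ and $\hat w=p/(1+|\hat e|^2)$. Then $\hat w-\xi^{-2}\to0$ in probability, and $\hat w\le C\xi^{-2}p/|\zeta|^2$. So $\hat w-\xi^{-2}\to0$ in every $L^\nu$. The gradient bound follows from $\|\nabla g(\e)\|_\op\le C\hat w$. Also $\sup_{|u|=1}\|u'(\hat e-\e)\|_m\to0$, so H\"older's inequality gives
\[
\sup_{|u|=1}\|u'(g(\e)-\xi^{-2}\e)\|_4\to0 .
\]
Conditioning on $\e$ replaces $\xi^{-2}\e$ by $\ell(\e)$ and does not increase the norm. The conditions on $h=g-2\hat e$ follow at once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Work under $\PP_0$, conditionally on the pilot. Compare the matrices \eqref{eq:M} built from $(\hat g,\hat h)$ with those built from $(\ell,h_0)$. Their difference is a sum of two centered matrices of the form
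\[
Y=\frac{\bar c}T\sym\sum_{t\ne s}w_{ts}\,\psi_1(\e_t)\psi_2(\e_s)' .
\]
Here $\psi_1(\e)$ and $\psi_2(\e)$ are centered. Their covariances $V_1$ and $V_2$ have operator norm $O_P(1)$, and one of the two has trace $o_P(p)$. By \eqref{eq:w}, for symmetric $A$,
\[
N\E\langle A,Y\rangle^2\le\frac Cp\tr(AV_1AV_2),\qquad N\E|Y|^2\le\frac Cp\tr V_1\tr V_2=o_P(p).
\]
Taking $A=I$ shows that $U_1$ and $\hat\theta$ change by $o_P(1)$. Lemma~\ref{lem:trace}, with $v=O_P(1)$, shows the same for $U_k$, $k\ge2$. By Theorem~\ref{thm:env}(a), these changes are also $o_P(1)$ under $\bar\PP$. The result now follows from Corollary~\ref{cor:opt}.
\end{proof}

\end{document}
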